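# KKT Points for All Weights of a Randomly Perturbed Smooth Multiobjective Program: Polynomially Many Evaluations Suffice for Two Objectives but Not for Three

Claude

*Autonomous unpublished manuscript*

Homotopy methods for nonconvex multiobjective programs converge for almost every choice of their parameters, usually under a cone condition and without a bound on the work. We study the work needed to serve *every* weight vector, including weights chosen after the random data are known. The feasible set is any known compact subset of the unit ball of $R^n$. Each objective is a function with derivatives up to order 13 bounded by 1, plus an independent Gaussian linear term of size $\sigma$. For two objectives, a random noninterior path following algorithm succeeds with probability at least $1-\delta$ for all weights simultaneously. It finds an $\varepsilon$-KKT point with $\mathrm{poly}(n,1/\sigma,1/\delta,\log(1/\varepsilon))$ evaluations of the objectives and their derivatives. The cost of its polynomial subproblems is not counted. For three objectives, every algorithm needs $\Omega(\varepsilon^{-1/26})$ evaluations, already in the plane. For two perturbed multilinear objectives on a cube, the method gives exact KKT points for all weights in polynomial time, with high probability.

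## 1. Introduction

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(c,\ell)$ is the closed ball with center $c$ and radius $\ell$, and $B=B(0,1)\subset R^n$. The simplex of weights is $\Lambda^+=\{\lambda\in R^p_+:\sum_q\lambda_q=1\}$. We consider the multiobjective program (MOP)

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in\Omega, \tag{1}$$

where $\Omega$ is compact. Let $N_\Omega(x)$ be the proximal normal cone. It consists of the nonnegative multiples of the vectors $x'-x$ such that $x$ is a nearest point of $\Omega$ to $x'$. We call $x\in\Omega$ an *$\varepsilon$-KKT point for the weight* $\lambda\in\Lambda^+$ if

$$\operatorname{dist}\big(0,\ \nabla f(x)\lambda+N_\Omega(x)\big)\le\varepsilon. \tag{2}$$

If $\Omega=\{x:g(x)\le0,\ h(x)=0\}$ and the Abadie constraint qualification holds at $x$, then (2) gives multipliers $u,v$ with

$$\|\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v\|\le\varepsilon,\qquad u\ge0,\qquad u^Tg(x)=0 .$$

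Probability-one homotopies [2] led to the combined homotopy interior point method [3], whose polynomiality was established for convex programs in [4]. Song and Yao [5] treated nonconvex MOP problems under a normal cone condition; see also [6]. Su, Zha, and Xu [1] weakened this condition, admitted infeasible starting points, and used a random term $\mu(1-\mu)\alpha$ to make the path regular. These nonconvex results concern one path and do not bound the work of tracing it. To see the trade-offs between objectives one must also vary the weight, and then singularities and jumps are unavoidable [7].

In the worst case, even one objective requires a power of $1/\varepsilon$ evaluations [8–11], except in dimension one [12]. Higher smoothness and higher derivatives improve the power [13, 14]. A random linear term makes one problem nondegenerate with probability one [15], which suggests a smoothed analysis in the sense of [16]. For multiobjective problems, smoothed analysis has bounded the number of Pareto optima of binary programs [17, 18]. For local search in Max-Cut, with one objective, it has given polynomial bounds on complete graphs [20] and quasi-polynomial bounds on general graphs [19, 21].

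A decision maker, however, chooses the weight after seeing the data, and some weights remain arbitrarily degenerate after the perturbation (Remark 1). The purpose of this paper is to determine for how many objectives all weights can still be served with $\mathrm{poly}(n,\log(1/\varepsilon))$ evaluations. For sufficiently smooth objectives with Gaussian linear perturbations, the answer is two.

* For two objectives of class $C^{13}$, polynomially many evaluations suffice on every known compact feasible set (Theorem 6). No convexity, cone condition, or constraint qualification is needed for (2).
* For three objectives, a power of $1/\varepsilon$ is necessary under any fixed order of smoothness (Theorem 7).
* For two objectives on a set of binary vectors with listed neighborhoods, exact local optima for all weights are found in smoothed polynomial time (Theorem 8).

Theorem 6 uses the model of [13]: evaluations are counted, and minimizing known polynomials over known sets is free. These subproblems can be NP-hard, so Theorem 6 is not a running time bound. Theorem 8 counts all arithmetic operations.

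The algorithm replaces the random term of [1] by a random walk. This is reminiscent of the Brownian tilts of stochastic localization [22]. The analysis uses an integrated Moreau envelope [23] as a potential, which detects progress even at a single weight. Lemma 4 is in the spirit of the Ewald–Larman–Rogers theorem on segments in convex surfaces [24]. The lower bound adapts the hidden path idea of [8, 10].

Section 2 constructs and analyzes the algorithm. Section 3 gives the two examples behind Theorems 7 and 8. Section 4 concludes.

## 2. Theoretical Analysis of the Random Path Following Algorithm

We use the following assumptions, with an integer $r\ge2$.

$(C_1)$ $\Omega\subset B$ is nonempty, compact, and known to the algorithm.

$(C_2)$ $f_q(x)=\bar f_q(x)+a_q^Tx$, where $\bar f_q$ is $C^r$ near $B$ and its derivatives of orders $0,\dots,r$ have operator norm at most 1 on $B$.

$(C_3)$ $a_1,\dots,a_p$ are independent with law $N(0,\sigma^2I)$, where $0<\sigma\le1$.

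The problem to be solved is (1) with the perturbed objectives $f_q$. An *evaluation* at a point of $B$, feasible or not, returns the derivatives of orders $0,\dots,r-1$ of all $f_q$. The algorithm is not told the vectors $a_q$.

In this section $p=2$, $r=13$, and $\varepsilon,\delta\in(0,1/10]$. Put

$$\varphi=\tfrac12(\bar f_1+\bar f_2),\qquad \psi=f_2-f_1,\qquad a=\tfrac12(a_1+a_2).$$

The weight $\lambda=(\frac12-s,\frac12+s)$ gives the objective

$$F_s(x)=\varphi(x)+a^Tx+s\psi(x),\qquad |s|\le\tfrac12 .$$

Let $T_c$ denote the Taylor polynomial of degree 12 at $c$. For $c,x\in B$, its error at $x$ is at most $\|x-c\|^{13}$ for each of $\varphi$, $\psi$, and $F_s$.

Let $P=\lceil C_0\max\{n,1/\sigma,1/\delta,\log(1/\varepsilon)\}\rceil$, where $C_0$ is a large absolute constant. We introduce the parameters

$$\begin{gathered}
\ell=P^{-124},\qquad \Delta=\ell^3P^{-20},\qquad N=\ell^{-6}P^{34},\qquad \theta_0=\Delta\ell/14,\\
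d_j=\ell^{(9/8)^j}\ \ (j\ge0),\qquad \theta_j=d_j^4\ell^8P^{-56},\quad e_j=P^3d_{j-1}^{13}\ \ (j\ge1),\\
K=8P/\ell,\qquad \eta=\varepsilon^2/(32K),\qquad k^*=\lceil\log_2(2P/\eta)\rceil .
\end{gathered}$$

Let $J$ be the least positive integer with $d_J\le\eta$. Then $J=O(\log\log(1/\varepsilon))$ and $k^*=O(\log(P/\varepsilon))$. Moreover,

$$N\Delta^2=P^{-6},\qquad J\le P,\qquad \theta_J\le\eta,\qquad (k^*+2)e_j\le P^2e_j\le\theta_j. \tag{3}$$

The last inequality is equivalent to $d_{j-1}^{17/2}\le\ell^8P^{-61}$, which holds because $d_{j-1}\le\ell$.

Let $W_0=0,W_1,\dots,W_N$ be a random walk with independent $N(0,\Delta^2I)$ steps. Independently, choose $\tau$ uniformly from $\{0,\dots,N-1\}$ and $\zeta$ from $N(0,(\theta_0/P)^2I)$. Our homotopy is

$$F_s(x)+\alpha_k^Tx,\qquad \alpha_k=\zeta+W_k-W_\tau,\qquad k=0,\dots,\tau. \tag{4}$$

Write $a^{(k)}=a+\alpha_k$, so that $a^{(\tau)}=a+\zeta$.

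A finite set $C\subset B$ of evaluated points defines the compact set of *records*

$$A(C)=\{(x,\ T_c\varphi(x),\ T_c\psi(x)):\ c\in C,\ x\in\Omega\cap B(c,\ell)\}.$$

For $w=(x,u,v)\in R^n\times R\times R$, $a'\in R^n$, and $z\in R$, put

$$Q(w;a',z)=u+a'^Tx+\tfrac12(v-z)^2 .$$

The quantity $u+a^{(k)}{}^Tx$ is available from the evaluations, although $\varphi$ and $a$ are not known separately.

**Stage I (independent of the weight).** Let $Z=P+2$. Fix a grid of $O(Z^2/\theta_0)$ points in $[-Z,Z]$ such that each point of this interval is within $\theta_0/(4Z)$ of the grid. Evaluate at any $x^{(0)}\in\Omega$, and set $C^{(0)}=\{x^{(0)}\}$. Write $A_k=A(C^{(k)})$. For $k=0,\dots,\tau$ do the following.

1. For each grid point $z$, minimize $Q(\cdot\,;a^{(k)},z)$ over $\operatorname{conv}A_k$ and take the lexicographically least $x$-component of a minimizer. Let $X_k$ be the set of these points. They lie in $B$ but may be infeasible.
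2. Evaluate at the points of $X_k$, and set $C^{(k+1)}=C^{(k)}\cup X_k$.

The output is $S=\{x\in\Omega:\operatorname{dist}(x,C^{(\tau+1)})\le\ell\}$, together with the Taylor polynomials.

**Stage II (for a given $s$).** Write $F=F_s$ and

$$G_j(x,b)=F(x)+4j(\psi(x)-b)^2,\qquad m_j(b)=\min_{x\in S}G_j(x,b).$$

The *model* of $G_j$ at $c$ is obtained by replacing $F,\psi$ with $T_cF,T_c\psi$. To minimize a model over all of $S$ means to minimize over the pairs $c\in C^{(\tau+1)}$, $x\in\Omega\cap B(c,\ell)$.

Let $y$ minimize the model of $F$ over $S$, evaluate at $y$, and set $[b_-,b_+]=[-P,P]$. Stop with failure if $\psi(y)$ is outside this interval. Repeat the following bisection step $k^*$ times.

1. Set $b=(b_-+b_+)/2$.
2. For $j=1,\dots,J$ perform the following pass.
   * For $j=1$, let $U_1=S$. For $j\ge2$, let $U_j=S\cap B(c_j,d_{j-1})$, evaluate at $c_j$, and use the models at $c_j$.
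   * Let $y_j$ and $c_{j+1}$ minimize over $U_j$ the models of $G_j(\cdot,b)$ and $G_{j+1}(\cdot,b)$, respectively.
   * Evaluate at $y_j$. If $\psi(y_j)\in[b_-,b_+]$ and $F(y_j)<F(y)$, replace $y$ by $y_j$.
3. Replace $[b_-,b_+]$ by a half that contains $\psi(y)$.

Finally, return a nearest point $x^*$ of $\Omega$ to $y-\nabla F(y)/K$.

*Remark 1.* (1) No condition number bound can hold for all weights. Take $n=1$, $\bar f_1=\omega+x/2$, and $\bar f_2=\omega-x/2$, where $\omega$ is any smooth function of small norm. If $|a_1|,|a_2|<1/2$, some weight cancels the linear terms exactly and leaves $\omega$.

(2) The two stages deal with this as follows. Stage I finds a region that contains a local minimizer for every weight. A step of the walk at which this fails, even for one weight, costs order $(\Delta\ell)^{3/2}$ of a bounded potential, while the number of steps is of order $\Delta^{-2}$. Stage II uses the fact that the remaining degeneracy is parametrized by the single number $\psi$, so that bisection applies.

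For a nonempty compact set $A\subset R^n\times R\times R$ and a number $Z>1$, define

$$M_A(a',z)=\min_{w\in\operatorname{conv}A}Q(w;a',z),\qquad \Phi_A(a')=\int_{-Z}^{Z}M_A(a',z)\,dz .$$

Call $w=(x,u,v)\in A$ *$\theta$-optimal for $(a',s)$* if $u+a'^Tx+sv$ exceeds its minimum over $A$ by at most $\theta$.

**Lemma 2.** *Let $A\subset A'$ be nonempty and compact, let $t>0$ and $\xi\sim N(0,I)$, and put $D=\Phi_A(a')-E\,\Phi_{A'}(a'+t\xi)$.*

*(i) If $w=(x,u,v)\in A$ is $\theta$-optimal for $(a',s)$, where $s\in R$, then for every $z$*
$$Q(w;a',z)\le M_A(a',z)+\theta+\tfrac12(v-z-s)^2 .$$

*(ii) $D\ge0$.*

*(iii) Let $|z_0|\le Z-1$ and $0<td\le4$. Suppose that two points of $\operatorname{conv}A'$ have $x$-components at distance at least $d$, and that both satisfy $Q(\cdot\,;a',z_0)\le M_A(a',z_0)+td/7$. Then $D\ge(td)^{3/2}/8$.*

*Proof.* (i) We have the identity
$$Q(w;a',z)=(u+a'^Tx+sv)-sz-\tfrac12s^2+\tfrac12(v-z-s)^2.$$
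The first bracket has the same minimum on $A$ and on $\operatorname{conv}A$, and the last term is nonnegative. This gives (i).

(ii) The function $M_{A'}$ is concave in $a'$, and $M_{A'}\le M_A$. By Jensen's inequality,
$$E_0(z):=M_A(a',z)-E\,M_{A'}(a'+t\xi,z)\ge0,$$
and $D=\int_{-Z}^ZE_0(z)\,dz$.

(iii) Let $x,x'$ be the two components. Since $E\min\{\xi^Tx,\xi^Tx'\}=-\|x-x'\|/\sqrt{2\pi}$, we obtain
$$E_0(z_0)\ge td\Big(\frac1{\sqrt{2\pi}}-\frac17\Big)\ge\frac{td}4=:\beta,\qquad \beta\le1 .$$
The function $M_A(a',\cdot)$ is convex, being a partial minimum of a jointly convex function over a convex set. The function $z^2/2-M_{A'}(a'+t\xi,z)$ is convex in $z$, being a maximum of affine functions. Hence $E_0(z)+z^2/2$ is convex. For $0\le\rho\le\sqrt\beta$ it follows that
$$E_0(z_0+\rho)+E_0(z_0-\rho)\ge2\beta-\rho^2\ge\beta .$$
Integrating in $\rho$ and using $E_0\ge0$ elsewhere gives $D\ge\beta^{3/2}$. $\square$

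The vectors $a$ and $a_2-a_1$ are independent. By Markov's inequality, $\|a_2-a_1\|\le P-3$ with probability $1-O(1/P)$. In the next three lemmas we condition on a value of $a_2-a_1$ satisfying this bound. Then $\psi$ is a fixed function, $a\sim N(0,\frac12\sigma^2I)$, and on $B$

$$|\psi|\le P-1,\qquad \|\nabla\psi\|\le P . \tag{5}$$

In particular, every record satisfies $|u|\le2$ and $|v|\le P$.

**Lemma 3.** *With probability $1-O(1/P)$, the following holds for all $|s|\le1/2$. If $y\in S$ and $F_s(y)\le\min_SF_s+\theta_0/2$, then $\Omega\cap B(y,\ell/2)\subset S$.*

*Proof.* For the analysis, continue Stage I up to $k=N-1$. The sets $X_k$ and $A_{k+1}$ are determined by $a^{(0)},\dots,a^{(k)}$, and $a^{(k)}=a^{(0)}+W_k$. Call $k$ *bad* if, for some $|s|\le1/2$, some record $w=(x,u,v)\in A_{k+1}$ is $\theta_0$-optimal for $(a^{(k)},s)$ and has $\operatorname{dist}(x,X_k)>\ell/2$.

Suppose $k$ is bad, and put $z_0=v-s$, so that $|z_0|\le Z-1$. By Lemma 2(i),
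$$Q(w;a^{(k)},z_0)\le M_{A_{k+1}}(a^{(k)},z_0)+\theta_0\le M_{A_k}(a^{(k)},z_0)+\theta_0 .$$
On $[-Z,Z]$ the function $Q$ is $2Z$-Lipschitz in $z$. So the minimizer chosen at the grid point nearest to $z_0$ satisfies the same final bound. Its $x$-component lies in $X_k$. Lemma 2(iii), with $t=\Delta$ and $d=\ell/2$, gives

$$\Phi_{A_k}(a^{(k)})-E_\xi\,\Phi_{A_{k+1}}(a^{(k)}+\Delta\xi)\ge\tfrac18(\Delta\ell/2)^{3/2}. \tag{6}$$

If $k$ is not bad, the left side is still nonnegative by Lemma 2(ii).

Consider first an ideal experiment in which $a^{(0)}$ has the law of $a+\zeta$ and is independent of $(W,\tau)$. Each step of the walk is then independent of the past. Hence the expectations of the left sides of (6) add up to
$$E\,\Phi_{A_0}(a^{(0)})-E\,\Phi_{A_N}(a^{(N)})\le2Z\big(4+2Z^2+E\|a^{(0)}\|+E\|a^{(N)}\|\big)=O(P^3).$$
Since $N(\Delta\ell)^{3/2}=P^4$, the uniform index $\tau$ is bad with probability $O(1/P)$.

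In the actual experiment, $a^{(0)}=a+\zeta-W_\tau$. Given $(W,\tau)$, its law is the ideal Gaussian law shifted by $-W_\tau$. That law has variance at least $\sigma^2/2$ in each direction. By (3), the total variation distance between the two laws of $(a^{(0)},W,\tau)$ is therefore at most
$$\sqrt2\,E\|W_\tau\|/\sigma\le\sqrt{2n}\,P^{-3}/\sigma=O(1/P).$$
So in the actual experiment $\tau$ is also bad with probability $O(1/P)$.

By Markov's inequality, $\|\zeta\|\le\theta_0/8$ with probability at least $1-64n/P^2$. In that case every record satisfies
$$\big|u+a^{(\tau)}{}^Tx+sv-F_s(x)\big|\le\tfrac32\ell^{13}+\|\zeta\|\le\theta_0/4 .$$
For $y$ as in the statement, any record of $A_{\tau+1}$ over $y$ is thus $\theta_0$-optimal for $(a^{(\tau)},s)$. If $\tau$ is not bad, then $y$ is within $\ell/2$ of $X_\tau\subset C^{(\tau+1)}$. The conclusion follows. $\square$

**Lemma 4.** *With probability $1-O(1/P)$, the following holds for all $|s|\le1/2$, all $|b|\le P$, and all $1\le j\le J$. The set*
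$$V_j(b)=\{x\in S:\ G_{j+1}(x,b)\le m_j(b)+\theta_j\}$$
*has diameter at most $d_j$.*

*Proof.* Condition on $(a+\zeta,W,\tau)$. This fixes $S$. The conditional law of $a$ is Gaussian with covariance $\nu^2I$, where $\nu^{-2}=2\sigma^{-2}+(P/\theta_0)^2$. Hence $\nu\ge\ell^4P^{-22}$.

Fix $j$. We apply Lemma 2 with $Z=P^3$, $t=14\theta_j/d_j$, and
$$A=A'=\{(x,\ \varphi(x)+4j\psi(x)^2,\ \psi(x)):x\in S\}.$$
On this set $G_j(x,b)=u+a^Tx+s'v+4jb^2$, where $s'=s-8jb$. The set $A$ depends on neither $s$ nor $b$.

Suppose that, for some $s$ and $b$, two points $x,x'\in V_j(b)$ are more than $d_j$ apart. Since $G_j\le G_{j+1}$, both are $\theta_j$-optimal for $(a,s')$. At both points,
$$4(\psi-b)^2=G_{j+1}-G_j\le\theta_j,$$
so $|\psi(x)-\psi(x')|\le\sqrt{\theta_j}$. Put $z_0=\psi(x)-s'$. Then $|z_0|\le P^3-1$. By Lemma 2(i), both points have $Q$-value at most $M_A(a,z_0)+2\theta_j$, and $2\theta_j=td_j/7$. Lemma 2(iii) yields

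$$D(a):=\Phi_A(a)-E_\xi\Phi_A(a+t\xi)\ge\tfrac18(14\theta_j)^{3/2}. \tag{7}$$

On the other hand, $\Phi_A$ is $2Z$-Lipschitz because $S\subset B$. The vectors $a$ and $a+t\xi$ are Gaussian with the same mean. Coupling them by a dilation about this mean gives
$$E\,D(a)\le2Z\sqrt n\,\big(\sqrt{\nu^2+t^2}-\nu\big)\le Z\sqrt n\,t^2/\nu .$$
Since $D\ge0$, Markov's inequality bounds the probability of (7) by
$$\frac{8\sqrt{14}\,Z\sqrt n\,\sqrt{\theta_j}}{\nu d_j^2}\le30P^{-5/2}.$$
Summing over the $J\le P$ values of $j$ proves the lemma. $\square$

**Lemma 5.** *Suppose that the conclusion of Lemma 4 holds, and fix any $|s|\le1/2$. After $k\le k^*$ bisection steps we have $\psi(y)\in[b_-,b_+]$ and*

$$m_j(b_\pm)\ge F(y)-ke_j,\qquad j=1,\dots,J. \tag{8}$$

*Proof.* On $U_j$ the Taylor errors of $F$ and $\psi$ are at most $d_{j-1}^{13}$; recall that $d_0=\ell$. By (5), the errors of the models of $G_j$ and $G_{j+1}$ on $U_j$ are at most
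$$d_{j-1}^{13}\big(1+4(j+1)(4P+1)\big)\le e_j/2 .$$
So $y_j$ and $c_{j+1}$ minimize the respective true functions over $U_j$ up to an error $e_j$.

The initial point satisfies

$$F(y)\le\min_SF+2\ell^{13}\le\min_SF+\theta_0/2 . \tag{9}$$

The value $F(y)$ never increases. Hence (9), and any inequality of the form (8), remains true once it is established. By (5), $m_j(\pm P)\ge\min_SF+4\ge F(y)$. This proves the case $k=0$.

Assume the statement after $k<k^*$ steps, and let $b$ be the next midpoint. We prove two assertions by induction on $j$.

(a) At the start of pass $j$, $\{x\in S:G_j(x,b)\le F(y)\}\subset U_j$.

(b) At the end of pass $j$, $m_j(b)\ge F(y)-(k+1)e_j$.

Assertion (a) is trivial for $j=1$. Suppose it holds for $j$. If the set in (a) is empty, then (b) is immediate. Otherwise $U_j$ contains a minimizer of $G_j(\cdot,b)$ over $S$, and therefore
$$G_j(y_j,b)\le m_j(b)+e_j .$$
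There are two cases.

(1) If $\psi(y_j)\in[b_-,b_+]$, then after the update $F(y)\le F(y_j)\le G_j(y_j,b)$.

(2) If $\psi(y_j)\notin[b_-,b_+]$, then one endpoint $b'$ lies between $b$ and $\psi(y_j)$. By (8),
$$G_j(y_j,b)\ge G_j(y_j,b')\ge m_j(b')\ge F(y)-ke_j .$$

Both cases give (b).

Now let $Y=\{x\in S:G_{j+1}(x,b)\le F(y)\}$ at the end of pass $j$. If $Y$ is empty, (a) holds for $j+1$. Otherwise $Y\subset U_j$ by (a), so $G_{j+1}(c_{j+1},b)\le F(y)+e_j$. By (b) and (3),
$$F(y)+e_j\le m_j(b)+(k+2)e_j\le m_j(b)+\theta_j .$$
Thus $Y\cup\{c_{j+1}\}\subset V_j(b)$. Lemma 4 gives $Y\subset S\cap B(c_{j+1},d_j)$, which is (a) for $j+1$.

By (b), the midpoint satisfies (8) with $k+1$ in place of $k$, and so does the retained endpoint. The update rules keep $\psi(y)$ in the interval. $\square$

We can now prove the main theorem.

**Theorem 6.** *Let $p=2$, let $(C_1)$–$(C_3)$ hold with $r=13$, and let $\varepsilon,\delta\in(0,1/10]$. Stage I uses*
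$$P^{O(1)}=\mathrm{poly}\big(n,\ 1/\sigma,\ 1/\delta,\ \log(1/\varepsilon)\big)$$
*evaluations. Each call of Stage II uses $O\big(\log(P/\varepsilon)\log\log(1/\varepsilon)\big)$ further evaluations. With probability at least $1-\delta$ over the perturbations and the random choices of Stage I, Stage II returns an $\varepsilon$-KKT point for every $\lambda\in\Lambda^+$.*

*Proof.* Stage I uses $O(NP^2/\theta_0)$ evaluations, and Stage II uses at most $2Jk^*+1$. These are the stated bounds.

With probability $1-O(1/P)\ge1-\delta$, we have $\|a_2-a_1\|\le P-3$, $\|a\|\le P$, and the conclusions of Lemmas 3 and 4. This event does not depend on $s$. Assume that it occurs, fix any $s$, and let $y$ be the point after the last bisection step.

The final interval has length at most $\eta$. By Lemma 5 and (3), $m_J(b_-)\ge F(y)-\eta$. By (5), $|\psi(x)-b_-|\le P\|x-y\|+\eta$. Since $J\le P$ and $8P\eta\le1$, we conclude that

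$$F(x)\ge F(y)-2\eta-8P^3\|x-y\|^2\qquad\text{for all }x\in S. \tag{10}$$

Put $\varrho=\|x^*-y\|$. The point $x^*$ is at least as close to $y-\nabla F(y)/K$ as $y$ is. Hence
$$\nabla F(y)^T(x^*-y)\le-\tfrac12K\varrho^2 .$$
Since $\|\nabla F(y)\|\le2P$, this gives $\varrho\le4P/K=\ell/2$. By (9) and Lemma 3, $x^*\in S$.

The gradient of $F$ is 1-Lipschitz on $B$, so $F(x^*)\le F(y)-\frac12(K-1)\varrho^2$. Together with (10), this gives $\frac14K\varrho^2\le2\eta$. By the definition of $x^*$,
$$-\nabla F(y)-K(x^*-y)\in N_\Omega(x^*).$$
Therefore
$$\operatorname{dist}\big(0,\nabla F(x^*)+N_\Omega(x^*)\big)\le(K+1)\varrho\le\sqrt{32K\eta}=\varepsilon.\qquad\square$$

## 3. Examples

The first example shows that Theorem 6 does not extend to three objectives. The second gives a class in which all subproblems are easy.

**Example 1 (three objectives).** Let $n=2$, $p=3$, and
$$\Omega=\{(x_1,x_2):|x_2|\le x_1\le1/2\}.$$
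Let $v_1,v_2,v_3$ be the vertices of an equilateral triangle centered at 0 with circumradius $1/2$. The unperturbed objectives are $\bar f_q(x)=F^*(x)+v_q^Tx$, with $F^*$ constructed below.

**Theorem 7.** *Let $r\ge2$ and $\sigma\le1/20$. There is $c_r>0$ such that the following holds for all sufficiently small $\varepsilon$. For every randomized algorithm making at most $c_r\varepsilon^{-1/(2r)}$ evaluations in total, there is an instance of Example 1 satisfying $(C_1)$–$(C_3)$ on which it fails, with probability at least $2/3$, to return an $\varepsilon$-KKT point for a weight $\lambda^*$. This weight depends only on $a_1,a_2,a_3$.*

*Proof.* With probability at least $1-3e^{-12}$, all $\|a_q\|<1/4$. The triangle has inradius $1/4$, so every unit vector then has a positive inner product with some $v_q+a_q$. Hence some $\lambda^*\in\Lambda^+$ satisfies $\sum_q\lambda_q^*(v_q+a_q)=0$. The weighted objective for $\lambda^*$ is $F^*$. It suffices to give a random $F^*$ for which every deterministic algorithm finds an $\varepsilon$-KKT point with probability at most $1/4$, even if it knows the $a_q$. Averaging then yields a fixed $F^*$.

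Choose a smooth function $\gamma$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $0\le\gamma'\le2$. Choose a smooth even function $\chi$ supported on $[-1,1]$, with $\chi(0)=1$ and $\chi'<0$ on $(0,1)$. For a large integer $L$, put $\rho=1/(128L^2)$. Let $\kappa_1,\dots,\kappa_L$ be independent and uniform on $\{1,\dots,4L\}$, and define
$$\omega(x_1)=4\rho\sum_{i=1}^L\kappa_i\,\gamma(2Lx_1-i+1),\qquad
F^*(x)=\beta\Big[x_1-(1+4x_1)\,\chi\Big(\frac{x_2-\omega(x_1)}\rho\Big)\Big].$$
Then $\omega(0)=0$ and $0\le\omega'\le1/2$. On $B$, the derivatives of the bracket up to order $r$ are $O_r(\rho^{-r})$. So $(C_2)$ holds with $\beta=c\rho^r$, for a constant $c>0$ depending on $r$. Take the largest $L$ with $\beta/6>\varepsilon$. It is of order $\varepsilon^{-1/(2r)}$.

At $x\in\Omega$, write $\chi$ for the value of the last factor. Put $\mathbf t=(1,\omega'(x_1))$ and $\mathbf n=(0,-\operatorname{sgn}(x_2-\omega(x_1)))$. Then
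$$\nabla F^{*T}\mathbf t=\beta(1-4\chi),\qquad \nabla F^{*T}\mathbf n=-\beta(1+4x_1)|\chi'|/\rho .$$
The following cases may occur.

(a) If $\chi\ge1/2$ and $x_1<1/2$, then $\mathbf t$ is a feasible direction with derivative at most $-\beta$.

(b) If $1/8\le\chi\le1/2$, then $\mathbf n$ is feasible. Here $|\chi'|$ is bounded below, so for large $L$ the derivative is at most $-\beta$.

(c) If $\chi\le1/8$, then $x\ne0$, and $-\mathbf t+2\mathbf n$ points strictly inward at every edge containing $x$. Its derivative is at most $-\beta/2$.

All three directions have norm less than 3. So none of these points is an $\varepsilon$-KKT point, and every $\varepsilon$-KKT point satisfies

$$x_1=1/2,\qquad |x_2-\omega(x_1)|<\rho. \tag{11}$$

Consider a deterministic algorithm with at most $L-2$ evaluations, and count its output as one more query. Simulate it as follows. If the $j$th query has $x_1\le j/(2L)$, give the true answer, which depends only on $\kappa_1,\dots,\kappa_j$. Otherwise answer as if $F^*=\beta x_1$, and call the query a *hit* if $|x_2-\omega(x_1)|<\rho$.

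The $j$th simulated query depends only on $\kappa_1,\dots,\kappa_{j-1}$. If it has $x_1>j/(2L)$, then $\omega(x_1)$ equals $4\rho\kappa_j$ plus terms that do not involve $\kappa_j$. Given all the other $\kappa_i$, at most one value of $\kappa_j$ produces a hit. So with probability at least $3/4$ there is no hit at all. Then every simulated answer is correct, the simulated and actual runs agree, and the output violates (11). $\square$

**Example 2 (binary and multilinear programs).** Let $\mathcal X\subset\{0,1\}^n$ have a known element, and let each $x\in\mathcal X$ have a list of at most $L$ neighbors in $\mathcal X$. Let $f_q(x)=\bar f_q(x)+a_q^Tx$ for $q=1,2$, where $\bar f_q:\mathcal X\to[-L,L]$ is arbitrary and $(C_3)$ holds. Assume that values and neighbor lists can be computed in time polynomial in $n$ and $L$. We count real arithmetic operations, comparisons, and random samples.

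**Theorem 8.** *In Example 2, an algorithm running in time $\mathrm{poly}(n,L,1/\sigma,1/\delta)$ outputs a list with the following property, with probability at least $1-\delta$. For every $\lambda\in\Lambda^+$, the list contains a point none of whose neighbors has a smaller value of $\lambda^Tf$.*

*Proof.* Put $P=\lceil C_0\max\{n,L,1/\sigma,1/\delta\}\rceil$, and define $\varphi,\psi,a$ as before. Condition on a value of $a_2-a_1$ of norm at most $P$, which excludes probability $O(1/P)$. Then $|\psi|\le P^2$ on $\mathcal X$.

Run Stage I with $\zeta=0$, $Z=P^2+2$, $N\Delta^2=P^{-6}$, and $\theta_0=\Delta/14$, where $\Delta$ is an inverse power of $P$ chosen below. Now $A_k$ consists of the exact records $(x,\varphi(x),\psi(x))$ of the points generated so far.

For each grid point $z$, minimizing $Q$ is a convex problem on the planar polygon spanned by the points $(u+a^{(k)}{}^Tx,\ v)$. The minimum is attained on the boundary. So it is attained by a convex combination of at most two records, which can be found by trying all pairs. Let $X_k\subset\mathcal X$ contain these one or two points for each $z$. Form $A_{k+1}$ by adding the records of all their neighbors. The output is $X_\tau$.

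Call $k$ bad if, for some $|s|\le1/2$, a record of $A_{k+1}$ that is $0$-optimal for $(a^{(k)},s)$ belongs to a point $x\notin X_k$. In each chosen convex combination, one point has coefficient at least $1/2$. The point $x$ differs from it in some coordinate, so $x$ is at distance at least $1/2$ from the combination. Thus (6) holds with $\ell/2$ replaced by $1/2$.

The telescoping sum in the proof of Lemma 3 is now $O(P^6)$, and the total variation estimate is unchanged. So $\tau$ is bad with probability
$$O\big(P^6/(N\Delta^{3/2})\big)+O(1/P)=O(P^{12}\Delta^{1/2})+O(1/P).$$
With $\Delta=P^{-26}$, the total failure probability is $O(1/P)\le\delta$, and the running time is polynomial.

If $\tau$ is not bad, then for every $s$ a minimizer of $F_s$ among the generated points lies in $X_\tau$. All its neighbors have been generated, so none of them is better. $\square$

In particular, let the $\bar f_q$ be affine in each variable on $[0,1]^n$, and let neighbors differ in one coordinate. At a vertex, the derivative along an edge equals the difference of the values at its ends. The list therefore contains an exact KKT point on the cube for every weight. Taking $\mathcal X$ to be the edge indicator vectors of the cuts of any graph gives locally maximal cuts for all convex combinations of two Gaussian-perturbed edge weightings. This is a different algorithm from the FLIP method analyzed in [19–21], and it gives no new bound for FLIP.

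## 4. Conclusions

For sufficiently smooth objectives with Gaussian linear perturbations, the evaluation complexity of serving all weights changes between two and three objectives. For two objectives it is polynomial in $n$, $1/\sigma$, $1/\delta$, and $\log(1/\varepsilon)$ on every known compact feasible set in the unit ball. For three it is at least a power of $1/\varepsilon$.

The exponents and the order 13 have not been optimized, and the algorithm is not proposed for practical use in this form. The points in Theorem 6 are approximate KKT points and need not be efficient. It remains open whether three derivatives suffice there, and whether Theorem 8 extends to three objectives.
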